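# A Short Convergence Proof for a Corrected Nonmonotone Filter Method for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

A short global convergence proof is given for a corrected form of the nonmonotone filter trust region method of Su, Liu, and Lu. A correction is unavoidable, because their theorem is false for the algorithm as printed. We enforce the feasibility test before every trial step, keep feasible points out of the filter, and require an unweighted area inequality over a window of bounded length. Apart from the bound on the window, the original proof already relies on these properties. Under the original smoothness, boundedness, and rank assumptions, the method then either meets its stopping test or has a first order stationary accumulation point. Stationarity follows from one induction, started at an iterate whose constraint violation is never exceeded afterwards. Examples show that the feasibility test, the area inequality, and the restriction on the window cannot simply be dropped.

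## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{P}$$

with $f:R^n\to R$ and $c:R^n\to R^m$ twice continuously differentiable. Write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$, and $h=\|c\|^2$, where the norm is Euclidean. Let the columns of $W(x)$ be a basis of the null space of $A(x)^T$, and put $\hat g=W^Tg$. The KKT conditions are $h=0$ and $\hat g=0$. A subscript $k$ denotes evaluation at $x_k$.

Filter methods were introduced by Fletcher and Leyffer [2]. Fletcher et al. [3] proved global convergence of a composite step version, treating runs with finitely and infinitely many filter updates separately. Gould and Toint [4] built on that analysis and judged a trial point by its contribution to the area dominated by the filter. Gonzaga et al. [5] and Ribeiro et al. [6] gave general proofs for the classical filter, under an efficiency condition that has to be verified for the steps. Kiessling et al. [7] gave a streamlined analysis in which a funnel replaces the filter. Su, Liu, and Lu [1] proposed a weighted version of the area test. Their main result [1, Theorems 15 and 16] asserts that $\liminf(h_k+\|\hat g_k\|)=0$ and that some accumulation point is a KKT point.

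That statement cannot be proved literally, since the printed algorithm can stay at an infeasible point forever (Example 8). We prove both conclusions after writing into the method the properties that the argument in [1] uses without securing them. The two main ones are a bound on $h_k$ in terms of the radius at every iteration and an unweighted area inequality. We also bound the length of the nonmonotone memory. This restriction does not appear in [1], but some restriction of this kind is necessary (Example 10). Sections 3 and 4 list the differences.

The simplification is as follows. Once $h_k\to0$ is known, choose a late iterate whose violation $\rho$ is never exceeded again. If stationarity fails, the pair $(\rho,f_k)$ stays undominated from then on. A rectangle below this pair makes short steps acceptable, so the radius never becomes small enough to call restoration, and $f_k\to-\infty$. No case distinction on the number of filter updates or restorations is needed in this induction. Four elementary lemmas replace the fourteen preparatory results of [1], none of which is assumed.

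Several ingredients are borrowed. The use of area as a potential comes from [4], and the backward induction in Lemma 3 is that of Grippo et al. [8]. The step estimates are of the standard kind found in [3, 9]. The level $\rho$ plays a role similar to the filter slack of [5, 6]. We have not seen the induction of Theorem 5 elsewhere.

Sections 2, 3, and 4 describe the step, the filter, and the algorithm. Section 5 proves convergence, and Section 6 gives the counterexamples.

## 2. Cauchy Decrease and the Composite SQP Step

Suppose that a quadratic has gradient $v$ at the origin and Hessian of norm at most $L$. A step of length $s=\min\{\Delta,\|v\|/L\}$ along $-v$ lowers it by at least

$$s\|v\|-\tfrac12Ls^2\ \ge\ \tfrac12\|v\|\min\{\Delta,\|v\|/L\}. \tag{1}$$

This is Powell's bound [10] for the Cauchy decrease in a ball of radius $\Delta$.

Let $q_k(d)=g_k^Td+\frac12d^TH_kd$ with $H_k$ symmetric, and fix $\xi>0$. The quasi-normal step $d_k^n$ and the tangential step $d_k^t$ come, respectively, from

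$$\min\ \tfrac12\|c_k+A_k^Td\|^2+\tfrac{\xi}{2}\|d\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k, \tag{2}$$

$$\min\ q_k(d_k^n+d)\quad\text{s.t.}\quad A_k^Td=0,\quad\|d\|\le\Delta_k. \tag{3}$$

Each subproblem is solved exactly or to a fixed fraction of its Cauchy decrease. Their gradients at the origin are $A_kc_k$ and $\Pi_k(g_k+H_kd_k^n)$, where $\Pi(x)$ is the orthogonal projector onto the null space of $A(x)^T$.

Put $d_k=d_k^n+d_k^t$ and $x_k^+=x_k+d_k$, and let $h_k^+,f_k^+$ be the values at $x_k^+$. Define

$$\mathrm{pred}_k=-q_k(d_k),\qquad \mathrm{ared}_k=f_k-f_k^+,\qquad r_k=\mathrm{ared}_k/\mathrm{pred}_k.$$

If $\mathrm{pred}_k=0$, the ratio may be given any value.

## 3. The Nonmonotone Filter Technique

A filter $\mathcal F$ is a finite set of pairs $(h_j,f_j)$ with $h_j>0$. It dominates the set

$$\mathcal D(\mathcal F)=\bigcup_j\,(h_j,\infty)\times(f_j,\infty).$$

An undominated pair remains undominated when either coordinate is lowered.

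Let $h_{\min},h_{\max},f_{\min},f_{\max}$ be the extreme coordinates in $\mathcal F$. For a dominated pair $z=(h,f)$, let $\mathcal P$ be the set of entries that dominate it, and let $h_{\mathcal P},f_{\mathcal P}$ be the least coordinates in $\mathcal P$. Fix $\kappa>0$. As in [1, 4], the contribution of $z=(h,f)$ is $\alpha(z,\emptyset)=\kappa^2$ for the empty filter, and otherwise

$$\alpha(z,\mathcal F)=\begin{cases}
-\operatorname{area}\big(\mathcal D(\mathcal F)\cap([h_{\mathcal P},h]\times[f_{\mathcal P},f])\big), & z\in\mathcal D(\mathcal F),\\
\kappa(h_{\min}-h), & z\notin\mathcal D(\mathcal F),\ f>f_{\max},\\
\kappa(f_{\min}-f), & z\notin\mathcal D(\mathcal F),\ h>h_{\max},\\
\operatorname{area}\big(([h,h_{\max}+\kappa]\times[f,f_{\max}+\kappa])\setminus\mathcal D(\mathcal F)\big), & \text{in the remaining case.}
\end{cases} \tag{4}$$

To *store* $z$ is to replace $\mathcal F$ by

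$$\mathcal F'=\begin{cases}\mathcal F\cup\{z\}, & z\notin\mathcal D(\mathcal F),\\ (\mathcal F\setminus\mathcal P)\cup\{(h_{\mathcal P},f),(h,f_{\mathcal P})\}, & z\in\mathcal D(\mathcal F).\end{cases} \tag{5}$$

**Lemma 1.** *Let $z=(h,f)$.*

*(i) After $z$ is stored, $z\notin\mathcal D(\mathcal F')$ and $\mathcal D(\mathcal F')\subseteq\mathcal D(\mathcal F)\cup\big((h,\infty)\times(f,\infty)\big)$.*

*(ii) If $0<s,t\le\kappa$ and $(h+s,f+t)\notin\mathcal D(\mathcal F)$, then $\alpha(z,\mathcal F)\ge st$.*

*Proof.* (i) No entry of $\mathcal F'$ is smaller than $z$ in both coordinates. Each new entry is either $z$ or componentwise at least as large as an old entry.

(ii) The case $\mathcal F=\emptyset$ is clear. Otherwise, note that the rectangle $[h,h+s]\times[f,f+t]$ is undominated. If $f>f_{\max}$, this forces $h+s\le h_{\min}$, so $\alpha\ge\kappa s$. If $h>h_{\max}$, it forces $f+t\le f_{\min}$, so $\alpha\ge\kappa t$. In the remaining case the rectangle lies in the set measured in (4). ∎

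Fix $\gamma\in(0,1)$. We allow any acceptance test under which a point with pair $z=(h,f)$ is *acceptable* whenever

$$\alpha(z,\mathcal F)\ge\gamma h^2. \tag{6}$$

When a point is accepted, its pair is stored if $h>0$. Let $u_i$ be the violation of the $i$th stored point and $w_i$ its contribution to the filter that it enters. The test of [1, (24)] is one of those allowed. For a candidate $i$th point it reads

$$\max\Big\{w_i,\ \sum_{j=1}^{\ell}\lambda_jw_{i-j}\Big\}\ge\gamma u_i^2, \tag{7}$$

where the memory $\ell$ and the convex weights $\lambda_j$ may vary.

The analysis in [1] deletes the weights and works with an unweighted sum [1, (41)–(43)]. This deduction can fail when some contributions are negative. We therefore state the unweighted inequality explicitly, with a fixed window length $M\ge1$ and with $w_j=0$ for $j\le0$:

$$\max_{1\le\ell\le M}\,(w_i+w_{i-1}+\dots+w_{i-\ell+1})\ge\gamma u_i^2. \tag{8}$$

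Since (6) implies (8), one can enforce (8) by using it as the test, either alone or together with (7). Dominated points can still be accepted in this way. For the unmodified test (7), with any weights and $\ell<M$, inequality (8) holds for all large $i$ if only finitely many dominated points are accepted.

## 4. The Nonmonotone Filter Trust Region Algorithm

Fix $\eta_1,\eta_2\in(0,1)$, $0<\gamma_0<\gamma_1<1$, $\epsilon_t\ge0$, and a feasibility threshold

$$\tau(\Delta)=\min\{\mu,\ b^2\Delta^{2p}\},\qquad \mu,b>0,\quad 1<p<2. \tag{9}$$

The threshold in [1, (27)] has this form, with $b^2=\eta_3\alpha_1$ and $p=1+\alpha_2/2$. The conditions $\alpha_1,\alpha_2>0$ and $\eta_1<1$ are also needed in [1, (49) and (53)]. Below, $R(\Delta)$ denotes the point returned by the restoration Algorithm B.

**Algorithm A**

*Step 0.* Choose $x_0$ and $\Delta_0>0$, and set $k=0$ and $\mathcal F=\emptyset$. If $h_0>\tau(\Delta_0)$, replace $x_0$ by $R(\Delta_0)$.

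*Step 1.* Stop if $h_k+\|\hat g_k\|\le\epsilon_t$. Otherwise choose $H_k$ and compute $x_k^+$ and $r_k$.

*Step 2 (successful iteration).* If $r_k\ge\eta_1$ and $x_k^+$ is acceptable, accept it and choose $\Delta_{k+1}\ge\Delta_k$. Set $x_{k+1}=x_k^+$ if $h_k^+\le\tau(\Delta_k)$, and $x_{k+1}=R(\Delta_k)$ if not.

*Step 3 (unsuccessful iteration).* If Step 2 does not apply, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$. Set $x_{k+1}=x_k$ if $h_k\le\tau(\Delta_{k+1})$, and $x_{k+1}=R(\Delta_{k+1})$ if not.

*Step 4.* Increase $k$ by one and return to Step 1.

**Algorithm B (computation of $R(\Delta)$)**

*Step 0.* Let $y$ be the current iterate or the trial point just accepted. Choose a radius $\Delta'>0$ and a target $\tau'\in(0,\tau(\Delta)]$, for example the target used in [1].

*Step 1.* If $h(y)\le\tau'$ and $y$ is acceptable, accept $y$ and return it.

*Step 2.* Minimize $\|c(y)+A(y)^Td\|^2$ over $\|d\|\le\Delta'$. If $h(y)-h(y+d)$ exceeds $\eta_2$ times the decrease of this model, replace $y$ by $y+d$ and double $\Delta'$. Otherwise halve $\Delta'$. Return to Step 1.

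The feasibility tests in Steps 0 and 3 of Algorithm A are missing from [1], although the inequality that they guarantee is used in [1, (51), (52), and (58)]. We have also fixed three matters of bookkeeping:

- The restored point becomes the next iterate.
- A pair is stored at the moment of acceptance, so that contributions add up as in [1, (45)].
- Feasible pairs are not stored, as [1, (60)] requires.

Let $\mathcal F_k$ be the filter at the start of iteration $k$. Either $x_k$ is the most recently accepted point or no point has yet been accepted. The feasibility tests and Lemma 1(i) therefore give

$$h_k\le\tau(\Delta_k),\qquad (h_k,f_k)\notin\mathcal D(\mathcal F_k)\qquad\text{for all }k. \tag{10}$$

## 5. The Convergence Properties

The following conditions are in force throughout this section.

**Assumptions**

(A1) The functions $f$ and $c$ are twice continuously differentiable.

(A2) All iterates and trial points, including those of Algorithm B, lie in a compact convex set $\Omega$.

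(A3) $A(x)$ has full column rank on $\Omega$.

(A4) $(A^TA)^{-1}$, $W$, and $(W^TW)^{-1}$ are bounded on $\Omega$.

(A5) The sequence $\{H_k\}$ is bounded.

(A6) For some fixed $M$, inequality (8) holds for all but finitely many stored points.

Conditions (A1)–(A5) are those of [1], where they are likewise applied to the restoration iterates. They give $\nu>0$ with $\|A(x)v\|\ge\nu\|v\|$ for all $x\in\Omega$ and $v\in R^m$. Condition (A6) is automatic when (8) is part of the acceptance test.

**Lemma 2.** *Every call of Algorithm B terminates.*

*Proof.* Choose $s\in(0,\kappa]$ with $2s\le h_j$ for every filter entry. By Lemma 1(ii), a point with $h(y)\le s$ contributes at least $s\kappa$. Hence Step 1 returns $y$ as soon as $h(y)$ is small enough.

In an infinite call, $h(y)$ and therefore $\|A(y)c(y)\|$ would stay bounded away from zero. By (1), the model decrease would be at least a fixed positive multiple of $\min\{\Delta',1\}$. The actual decrease differs from it by $O(\Delta'^2)$, so the step is taken whenever $\Delta'$ is small. Thus $\Delta'$ stays bounded away from zero, infinitely many steps are taken, and each lowers $h$ by a fixed amount. This contradicts $h\ge0$. ∎

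**Lemma 3.** *If Algorithm A does not stop, then $h_k\to0$. If there are infinitely many successful iterations, then also $h_k^+\to0$ along them.*

*Proof.* If only finitely many points are accepted, then all late iterations are unsuccessful, so $\Delta_k\to0$ and (10) gives the claim. Otherwise it suffices to show that the violations of accepted points tend to zero. Those not stored are feasible, so we need only prove $u_i\to0$ when infinitely many points are stored.

Let $Q=[0,\max_\Omega h+\kappa]\times[\min_\Omega f,\max_\Omega f+\kappa]$, and let $T$ be its height. Let $a_i$ be the dominated area within $Q$ after the $i$th point is stored. Then

$$a_i-a_{i-1}\ge w_i\ge-Tu_i. \tag{11}$$

Indeed, for an undominated pair, $w_i$ is the area of a subset of $Q$ that becomes newly dominated. In the second and third cases of (4), this subset is $(h,h_{\min}]\times(f,f+\kappa]$ or $(h,h+\kappa]\times(f,f_{\min}]$. For a dominated pair, update (5) can free only points of $[h_{\mathcal P},h]\times[f_{\mathcal P},f]$, a rectangle of area at most $Tu_i$.

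Put $\underline a_i=\min\{a_{i-1},\dots,a_{i-M}\}$. By (8) and (11),

$$a_i\ge\underline a_i+\gamma u_i^2\qquad\text{for large }i. \tag{12}$$

So the bounded sequence $\underline a_i$ is eventually nondecreasing and has a limit $a_*$.

Suppose that $a_i\to a_*$ along some sequence of indices tending to infinity. Along that sequence, (12) gives $u_i\to0$, and then $\underline a_i\le a_{i-1}\le a_i+Tu_i$ gives $a_{i-1}\to a_*$. Apply this observation $M$ times, starting from indices $l(i)\in[i-M,i-1]$ with $a_{l(i)}=\underline a_i$. It yields $u_{l(i)-j}\to0$ for $j=0,\dots,M-1$. One of these $M$ indices is $i-M$, so $u_{i-M}\to0$. ∎

**Lemma 4.** *Suppose that Algorithm A does not stop and $\liminf\|\hat g_k\|>0$. There are $\omega,C>0$ and $\theta\in(0,1)$ such that, for all large $k$,*

$$\mathrm{pred}_k\ge\omega\min\{\Delta_k,1\},\qquad|\mathrm{ared}_k-\mathrm{pred}_k|\le C\Delta_k^2, \tag{13}$$

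$$\|c(x_k^+)\|\le\theta\|c_k\|+C\Delta_k^2, \tag{14}$$

*and iteration $k$ does not call restoration if it is successful.*

*Proof.* By (10), $\|c_k\|\le b\Delta_k^p$, so $\|c_k\|/\Delta_k\le b^{1/p}\|c_k\|^{1-1/p}$. Lemma 3 now gives $\|c_k\|=o(\min\{\Delta_k,1\})$. Comparing $d_k^n$ with $0$ in (2) gives $\xi\|d_k^n\|^2\le\|c_k\|^2$. Hence $d_k^n\to0$ and $q_k(d_k^n)=o(\min\{\Delta_k,1\})$.

Since $\hat g_k=W_k^T\Pi_kg_k$, the gradient $\Pi_k(g_k+H_kd_k^n)$ of (3) is eventually bounded away from zero. By (1), $q_k(d_k^n)-q_k(d_k)\ge2\omega\min\{\Delta_k,1\}$ for some $\omega>0$. This proves the first part of (13).

The gradient of (2) satisfies $\nu\|c_k\|\le\|A_kc_k\|=o(\Delta_k)$. By (1), the decrease in (2) is at least a fixed positive multiple of $\|c_k\|^2$. Therefore

$$\|c_k+A_k^Td_k\|=\|c_k+A_k^Td_k^n\|\le\theta\|c_k\|$$

for some $\theta\in(0,1)$. Taylor's theorem and $\|d_k\|\le2\Delta_k$ give (14) and the second part of (13).

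Finally, (14) gives $\|c(x_k^+)\|\le\theta b\Delta_k^p+C\Delta_k^2$. As $p<2$, there is a fixed $\delta_0>0$ such that $h_k^+\le\tau(\Delta_k)$ whenever $k$ is large and $\Delta_k\le\delta_0$. For large successful $k$ with $\Delta_k>\delta_0$, Lemma 3 gives $h_k^+\le\tau(\delta_0)\le\tau(\Delta_k)$. ∎

**Theorem 5.** *Under (A1)–(A6), Algorithm A either stops at a point with $h_k+\|\hat g_k\|\le\epsilon_t$ or generates an infinite sequence with*

$$\liminf_{k\to\infty}\,(h_k+\|\hat g_k\|)=0. \tag{15}$$

*In particular, it stops if $\epsilon_t>0$.*

*Proof.* Suppose that the run is infinite and (15) fails. By Lemma 3, $\liminf\|\hat g_k\|>0$, so the conclusions of Lemma 4 hold from some index $N$ on.

*Choice of a level.* There are arbitrarily small $\rho>0$ for which some $K\ge N$ satisfies

$$\rho\le\tau(\Delta_K),\qquad(\rho,f_K)\notin\mathcal D(\mathcal F_K),\qquad h_k\le\rho\quad\text{for all }k\ge K. \tag{16}$$

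If $h_k>0$ infinitely often, let $K$ maximize $h_k$ over a late tail of the sequence, take $\rho=h_K$, and use (10). The maximum exists and is small because $h_k\to0$. If instead $h_k=0$ for all $k\ge K$, take any $\rho>0$ below $\tau(\Delta_K)$ and below every violation in $\mathcal F_K$.

Fix $\theta'\in(\theta,1)$. Define $\delta$ by $b\delta^p=\sqrt\rho$, so that $\tau(\delta)=\rho$ and $\Delta_K\ge\delta$. Put

$$\bar\delta=\delta/\gamma_0,\qquad s=(1-\theta'^2)\rho,\qquad t=\eta_1\omega\delta.$$

As $\rho\to0$, we have $\delta^2=o(\sqrt\rho)$ and $\rho=o(\delta)$. We can thus fix $\rho$ so small that

$$\bar\delta\le1,\quad C\bar\delta\le(1-\eta_1)\omega,\quad C\bar\delta^2\le(\theta'-\theta)\sqrt\rho,\quad s,t\le\kappa,\quad st\ge\gamma\rho^2. \tag{17}$$

*The induction.* We claim that, for every $k\ge K$,

$$\Delta_k\ge\delta\qquad\text{and}\qquad(\rho,f_k)\notin\mathcal D(\mathcal F_k). \tag{18}$$

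This holds at $K$. Assume that it holds at $k$.

Suppose that iteration $k$ is successful. By Lemma 4 there is no restoration, and $f_{k+1}\le f_k-t$. The pair $(\rho,f_{k+1})$ lies below $(\rho,f_k)$, so $\mathcal F_k$ does not dominate it. By Lemma 1(i), neither does $\mathcal F_{k+1}$. The radius does not decrease, so (18) holds at $k+1$.

Suppose that iteration $k$ is unsuccessful. If $\Delta_k\le\bar\delta$, then (13), (14), (16), and (17) give

$$r_k\ge1-C\Delta_k/\omega\ge\eta_1,\qquad\|c(x_k^+)\|\le\theta'\sqrt\rho.$$

It follows that $f_k^++t\le f_k$ and $h_k^++s\le\rho$. By (18) and Lemma 1(ii), the contribution of $x_k^+$ is at least $st\ge\gamma\rho^2\ge\gamma(h_k^+)^2$. The iteration would then be successful, so in fact $\Delta_k>\bar\delta$. Consequently $\Delta_{k+1}\ge\delta$ and

$$h_k\le\rho=\tau(\delta)\le\tau(\Delta_{k+1}).$$

There is no restoration, the iterate and the filter are unchanged, and (18) holds at $k+1$.

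*Conclusion.* Since $\Delta_k\ge\delta$ for all $k\ge K$, infinitely many of these iterations are successful. Each of them lowers $f$ by at least $t$, and the others leave it unchanged. This contradicts the boundedness of $f$ on $\Omega$. ∎

**Theorem 6.** *Under (A1)–(A6), every infinite sequence generated by Algorithm A has a subsequence converging to a KKT point of (P).*

*Proof.* By Theorem 5 and compactness, there is a subsequence along which $x_k\to x^*$, $h_k\to0$, and $\hat g_k\to0$. Along it, (A4) gives $\Pi_kg_k=W_k(W_k^TW_k)^{-1}\hat g_k\to0$. The projector $\Pi=I-A(A^TA)^{-1}A^T$ is continuous on $\Omega$. Hence $c(x^*)=0$ and $\Pi(x^*)g(x^*)=0$, which are the KKT conditions. ∎

**Remark 7.** Assumption (A6) is used only in Lemma 3. Both theorems therefore also hold for Algorithm A with the test (7), for arbitrary weights and memory, on every run in which the violations of the accepted points tend to zero.

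## 6. Some Counterexamples

In each example $x=(s,t)\in R^2$, there is one constraint, and (A1)–(A5) hold with $W$ a unit vector.

**Example 8 (the algorithm printed in [1] can stall).** Let $f=t-s$, $c=s$, $x_0=(2,0)$, $\Delta_0=1$, $H_k=I$, and $0<\xi<1$. At $x_0$, for $\Delta_k\le1$, the exact steps are $d_k^n=(-\Delta_k,0)$ and $d_k^t=(0,-\Delta_k)$. Thus $\mathrm{ared}_k=0$, $\mathrm{pred}_k=-\Delta_k^2$, and $r_k=0$.

The algorithm of [1] rejects the step and reduces the radius without reaching its feasibility test. So $x_k=x_0$ and $h_k=4$ for all $k$, and all trial points lie in $\Omega=[1,2]\times[-1,0]$. This contradicts [1, Theorems 15 and 16]. With $H_k=-I$ the same happens, although $\mathrm{pred}_k>0$.

**Example 9 (test (7) does not replace (A6), even with memory one).** Apply Algorithm A with test (7) and $\ell=1$ to

$$f=s+\tfrac12t^2,\qquad c=-\tfrac32+s+\tfrac{29}4s^2-\tfrac92s^3.$$

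Here $\partial c/\partial s\ge1$ on $\Omega=[0,1]\times\{0\}$. Take $H_k=\operatorname{diag}(0,1)$, $\xi=\frac12$, $\kappa=1$, $\gamma=10^{-2}$, and $x_0=(1,0)$. Choose $\mu$ and $\Delta_0\ge1$ so that $\tau(\Delta_0)\ge81/16$.

The exact step leads from $(1,0)$ to $(0,0)$ and from $(0,0)$ to $(1,0)$, always with $r_k=1$. The trial pairs alternate between $(9/4,0)$ and $(81/16,1)$, and their contributions are

$$1,\ -\tfrac{45}{16},\ \tfrac{45}{16},\ -\tfrac{45}{16},\ \tfrac{45}{16},\ \dots$$

Since $\gamma(81/16)^2<1$, each point passes (7) through its own contribution or the preceding one. The iterates cycle between two infeasible points.

**Example 10 (the window in (8) cannot be unrestricted).** Let

$$f=-s,\qquad c=t(1-s)+2s^2-s^3,$$

so that $\nabla c\ne0$ on $\Omega=[0,1]\times\{0\}$. Take $H_k=I$, $x_0=(0,0)$, $\Delta_0=1$, $\kappa=1$, and $\mu<1$.

From the origin, with $\Delta_k\ge1$, the trial point is $(1,0)$ and $r_k=2$. Its pair is $(1,-1)$, with successive contributions $1,0,0,\dots$. It always passes (7) if all the weight is put on $w_1$. It also satisfies (8) if $\ell=i$ is allowed.

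Since $h_k^+=1>\mu$, restoration is called. Started at the origin, it returns the origin at once. Started at $(1,0)$ with $\Delta'\ge1$, it returns the origin after the minimum norm step $(-1,0)$. Thus $x_k=(0,0)$ and $\|\hat g_k\|=1$ for all $k$.
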